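# Optimal Oracle Rates for a Class of Convex-Concave Saddle-Point Problems with Non-Bilinear Coupling Term

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex-concave saddle-point problems with coupling $\langle g(x),y\rangle$, where $g$ is nonlinear and has Lipschitz components. Zhu, Liu, and Tran-Dinh proved the rate $O(1/k)$ for this class, and $O(1/k^2)$ under strong convexity, after $k$ evaluations of $g$ and of the primal gradient. Using the same oracle and the same Lipschitz constants, we obtain the dimension-free rates $O(k^{-4/3})$ and $O(k^{-3})$. The number of proximal operations needed for a given accuracy keeps its previous order. We also prove that both exponents are optimal for deterministic methods. In particular, the rate $k^{-3/2}$ known for bilinear coupling cannot be attained on this class.

**Keywords** Non-bilinear saddle-point · primal-dual algorithms · oracle complexity · quasi-Newton updates · lower bounds

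**Mathematics Subject Classification** 90C25 · 90C47 · 90C60

## 1 Introduction

This paper determines how many first-order evaluations are needed to solve

$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^m}\big\{\mathcal L(x,y):=F(x)+\langle g(x),y\rangle-H^*(y)\big\},\qquad F:=f+h.\tag{SP}$$

Here $f$ is smooth and convex, $h$ and $H$ are proper, closed, and convex, and $\langle g(\cdot),y\rangle$ is convex for $y\in\operatorname{dom}H^*$. The primal and dual objectives are $\mathcal P:=F+H\circ g$ and $\mathcal D(y):=\inf_x\mathcal L(x,y)$. The model includes cone constrained programs, robust optimization, and kernel learning. We count calls to the oracle

$$(x,y)\longmapsto\big(g(x),\ \nabla f(x)+g'(x)^\top y\big).\tag{1}$$

An iteration of the algorithms of Zhu, Liu, and Tran-Dinh [19] uses at most three such calls.

**Limitation of existing work.** The rates in [19] are $O(1/k)$ in the convex case and $O(1/k^2)$ in the strongly convex case, with a gain of $\sqrt{\log k}$ along a subsequence. To our knowledge, later work on this class has not improved these exponents for the oracle (1) without dependence on the dimension.

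The exponents are regarded as optimal because of the lower bounds in [15], which fix the *operator* norm of $g'$. However, the constant $M_g$ of [19] is the Euclidean norm of the vector of Lipschitz moduli of $g_1,\dots,g_m$, so it bounds the *Frobenius* norm of $g'$. For bilinear problems, Karmarkar, O'Carroll, and Sidford [6] showed that such a bound gives the rate $k^{-3/2}$. Their method learns one fixed matrix. In (SP) the Jacobian moves, and its variation is controlled only along directions in $\operatorname{dom}H^*$, not along differences of dual iterates.

**Our approach.** We work in stages. Each stage contracts the problem toward a base point and learns a low-rank model of the Jacobian at that point. The error from freezing the Jacobian is absorbed by a Bregman term created by the contraction. For the lower bound, we encode a chain of smooth convex functions along a hidden path in a tree, with few links active at any point.

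**Our contributions.**

(a) Algorithm 1 attains $O(k^{-4/3})$ on the gap and on the primal and dual residuals (Theorem 1).

(b) Under strong convexity, Algorithm 2 attains $O(k^{-3})$ (Theorem 2).

(c) For large $k$, both bounds are optimal up to absolute constants under a Frobenius bound on $g'$ (Theorems 4 and 5). Under the componentwise assumption of [19], the first is optimal up to $(\log k)^{2/3}$ and the second up to a constant.

| Dimension-free rate | Convex $F$ | Strongly convex $F$ |
|---|---|---|
| [19]; also [18, 20], counting Jacobian products | $O(k^{-1})$ | $O(k^{-2})$ |
| Algorithms 1 and 2 | $O(k^{-4/3})$ | $O(k^{-3})$ |
| Deterministic lower bound | $\Omega(k^{-4/3})$ | $\Omega(k^{-3})$ |

**Comparison.** The improvement is in oracle calls, and we do not claim fewer arithmetic operations. Unlike the methods of [19], ours have inner loops and store a matrix. The inner loops have explicit lengths, and accuracy $\varepsilon$ costs $O(1/\varepsilon)$ or $O(1/\sqrt\varepsilon)$ proximal operations in total, as in [19]. Like Theorems 1, 3, 4, and 6 of [19], we need an upper bound on the norm of a dual solution. We do not need $g$ to be bounded.

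**Paper structure.** Section 2 gives the assumptions and tools. Sections 3 and 4 present the algorithms, and Section 5 applies them to cone constraints. Section 6 states the lower bounds, Section 7 discusses related work, and Section 8 concludes. The proofs are in the appendices.

## 2 Assumptions and Mathematical Tools

### 2.1 Notation

Vector norms are Euclidean unless indicated otherwise, and $\|\cdot\|_F$ is the Frobenius norm. The indicator of a set $X$ is $\delta_X$. The letters $C,c$ denote positive absolute constants that may change between occurrences. From here on, $O(\cdot)$ hides only absolute constants.

### 2.2 Fundamental assumptions

**Assumption 1** Problem (SP) has a saddle point $(x^*,y^*)$, with value $\mathcal P^*=\mathcal D^*$. A number $R_y>0$ with $R_y\ge\|y^*\|$ is given.

**Assumption 2**

(a) The functions $h$ and $H$ are proper, closed, and convex, and $f$ is convex and $L_f$-smooth.

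(b) The map $g$ is continuously differentiable. For $y\in\operatorname{dom}H^*$, the function $\langle g(\cdot),y\rangle$ is convex and $L_g\|y\|$-smooth on $\mathbb R^p$.

(c) $\|g'(x)\|_F\le M_g$ for all $x\in\operatorname{dom}h$.

If each $g_i$ is $M_{g_i}$-Lipschitz, as in [19], then (c) holds with their constant $M_g=(\sum_iM_{g_i}^2)^{1/2}$. In (b) we require smoothness on the whole domain of $g$, as in the revised version of [19]. The first version states it on $\operatorname{dom}\mathcal P$, although its extrapolated iterates can leave that set.

We take $M_g>0$ and $L_\varphi:=L_f+L_gR_y>0$, and define

$$Y:=\{y\in\operatorname{dom}H^*:\|y\|\le R_y\},\qquad H_R^*:=H^*+\delta_{\{\|\cdot\|\le R_y\}},\qquad \mathcal P_R(x):=\max_{y\in Y}\mathcal L(x,y).$$

If $H$ is $M_H$-Lipschitz, which [19] requires for primal residual bounds, then $R_y\ge M_H$ gives $H_R^*=H^*$ and $\mathcal P_R=\mathcal P$. A proximal operation means one for $h$ or for $H_R^*$.

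### 2.3 Basic estimates

For $y\in Y$, let $\varphi_y:=f+\langle g(\cdot),y\rangle$ and $\Delta_y(a,b):=\varphi_y(a)-\varphi_y(b)-\langle\nabla\varphi_y(b),a-b\rangle$. By [14, Theorem 2.1.5],

$$\tfrac1{2L_\varphi}\|\nabla\varphi_y(a)-\nabla\varphi_y(b)\|^2\le\Delta_y(a,b)\le\tfrac{L_\varphi}2\|a-b\|^2.\tag{2}$$

If $r$ is proper, closed, and convex and $w^+=\operatorname{prox}_{\alpha r}(w-\alpha V)$, then for all $w'$,

$$\alpha\big[r(w^+)-r(w')+\langle V,w^+-w'\rangle\big]\le\tfrac12\|w-w'\|^2-\tfrac12\|w^+-w'\|^2-\tfrac12\|w^+-w\|^2.\tag{3}$$

We also use the following form of the mirror-prox estimate [12].

**Lemma 1** Let $U$ be affine, monotone, and $\Gamma$-Lipschitz. Starting from $v^0=w$, compute

$$\tilde v^i=\operatorname{prox}_{r/\Gamma}\big(v^i-U(v^i)/\Gamma\big),\qquad v^{i+1}=\operatorname{prox}_{r/\Gamma}\big(v^i-U(\tilde v^i)/\Gamma\big).$$

Then the mean $\tilde w$ of $\tilde v^0,\dots,\tilde v^{N-1}$ satisfies, for all $w'$,

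$$r(\tilde w)-r(w')+\langle U(\tilde w),\tilde w-w'\rangle\le\tfrac{\Gamma}{2N}\|w-w'\|^2.$$

*Proof* See Appendix A.

## 3 Our First Algorithm: The Convex Case

Fix any $R_x>0$. It is a scaling parameter and need not bound any distance. Put

$$L:=L_\varphi R_x^2,\qquad M:=M_gR_xR_y.\tag{4}$$

We describe the algorithm in the *normalized variables* $x/R_x$ and $y/R_y$, in which $g$ becomes $R_y\,g(R_x\,\cdot)$. In these variables, (2) holds with $L$ and Assumption 2(c) holds with $M$.

### 3.1 Derivation and the complete algorithm

Let $r(z,y):=h(z)+H_R^*(y)$. The basic operation is a *trial*. Its data are a base point $x\in\operatorname{dom}h$, a center $w=(z,y)\in\operatorname{dom}r$, parameters $\alpha>0$ and $\theta\in(0,1]$, and a model $B$ of $J:=g'(x)$ with $\|B\|_F\le2M$.

**Step 1 (contraction).** Set $q:=x+\theta(z-x)$ and $G:=g(x)+[g(q)-g(x)]/\theta$.

**Step 2 (model step).** Define the affine monotone operator

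$$T(z',y'):=\big(\nabla\varphi_y(x)+B^\top(y'-y),\ -G-B(z'-z)\big).$$

Apply Lemma 1 to the function $\alpha r$ and the operator $U(v):=\alpha T(v)+v-w$, with $\Gamma:=1+2\alpha M$ and $N:=\lceil8\Gamma\rceil$. This loop makes no oracle calls. It returns $\tilde w=(\tilde z,\tilde y)\in\operatorname{dom}r$ such that, for all $w'$,

$$\alpha\big[r(\tilde w)-r(w')+\langle T(\tilde w),\tilde w-w'\rangle\big]\le\langle w-\tilde w,\tilde w-w'\rangle+\tfrac1{16}\|w-w'\|^2.\tag{5}$$

**Step 3 (correction).** With $d:=\tilde z-z$, compute

$$\tilde G:=G+\frac{g(x+\theta d)-g(x)}\theta,\qquad V:=\big(\nabla\varphi_{\tilde y}(q),-\tilde G\big),\qquad w^+=(z^+,y^+):=\operatorname{prox}_{\alpha r}(w-\alpha V).$$

**Step 4 (test).** Check whether

$$\alpha\|(J-B)^\top u\|\le\tfrac14\|u\|\qquad\text{for both }u\in\{\tilde y-y,\ y^+-\tilde y\}.\tag{6}$$

If so, *accept* the trial and replace $w$ by $w^+$. Otherwise *reject* it: keep $w$, choose a violating $u$, and replace $B$ by $B+uu^\top(J-B)/\|u\|^2$.

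---

**Algorithm 1**

1. **Initialization:** Choose $(x^0,y^0)\in\operatorname{dom}h\times Y$. Set $w:=(x^0,y^0)$, $\bar y^0:=y^0$, and $A_0:=0$.
2. **For** $s=0,1,\dots$:
   - Set $\alpha_0:=1/(10L+4M)$, or $\alpha_s:=\alpha(A_s)$ if $s\ge1$, where
   $$\alpha(A):=\min\Big\{\frac A6,\ \Big(\frac A{6M^2}\Big)^{1/3},\ \Big(\frac A{40L}\Big)^{1/2},\ \Big(\frac A{40LM^2}\Big)^{1/4}\Big\}.\tag{7}$$
   - Set $n_s:=\lceil\alpha_s^2M^2\rceil$, $A_{s+1}:=A_s+n_s\alpha_s$, $\tau_s:=n_s\alpha_s/A_{s+1}$, $\theta_s:=\min\{1,2\tau_s\}$, and $B:=0$.
   - Run trials with $(x,\alpha,\theta)=(x^s,\alpha_s,\theta_s)$ until $n_s$ of them are accepted. Let $\bar w$ be the mean of the points $\tilde w$ of the accepted trials.
   - Set $(x^{s+1},\bar y^{s+1}):=(1-\tau_s)(x^s,\bar y^s)+\tau_s\bar w$.

---

**Per-trial complexity.** Six oracle calls suffice, at $(x,y)$, $(q,y)$, $(q,\tilde y)$, $(x+\theta d,y)$, $(x,\tilde y)$, and $(x,y^+)$. The products $J^\top u$ in Step 4 are differences of gradients at $x$, so $J$ is never formed. A trial also uses $O(1+\alpha M)$ proximal operations and products with $B$ and $B^\top$.

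### 3.2 Convergence rate analysis

**Lemma 2** Throughout stage $s$ we have $\|B\|_F\le2M$, and at most $16n_s$ trials are rejected.

The key estimate is the following. It uses no bound on the variation of the Jacobian beyond (2).

**Lemma 3** Suppose that $\alpha\theta L\le1/10$, and that either $\theta\le1/2$ or $z=x$. Define

$$\ell(y'):=\varphi_{y'}(x)+\tfrac1\theta\big[\varphi_{y'}(q)+\varphi_{y'}(x+\theta d)-2\varphi_{y'}(x)\big].$$

If the trial is accepted, then for all $w'=(x',y')\in\operatorname{dom}r$,

$$\alpha\big[\ell(y')+h(\tilde z)-H^*(y')-\mathcal L(x',\tilde y)\big]\le\tfrac12\|w-w'\|^2-\tfrac12\|w^+-w'\|^2.\tag{8}$$

*Proof* See Appendices B.1 and B.2 for the two lemmas.

We state the theorem in the original variables, with

$$Q(A):=(LA)^{1/2}+(LM^2A^3)^{1/4}+(MA)^{2/3},\qquad \varepsilon_k:=\frac L{k^2}+\frac{(LM^2)^{1/3}}{k^{4/3}}+\frac M{k^{3/2}}.$$

**Theorem 1** Under Assumptions 1 and 2, for all $s\ge1$ and $(x,y)\in\operatorname{dom}h\times Y$,

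$$\mathcal L(x^s,y)-\mathcal L(x,\bar y^s)\le\frac1{2A_s}\Big[\frac{\|x-x^0\|^2}{R_x^2}+\frac{\|y-y^0\|^2}{R_y^2}\Big].\tag{9}$$

If $s$ stages are complete after $k\ge6$ oracle calls, then $1/A_s\le C\varepsilon_k$. Consequently, for every $X\subseteq\operatorname{dom}h$,

$$\begin{aligned}
\sup_{x\in X,\,y\in Y}\big[\mathcal L(x^s,y)-\mathcal L(x,\bar y^s)\big]&\le C\varepsilon_k\Big[1+\sup_{x\in X}\|x-x^0\|^2/R_x^2\Big],\\
\mathcal P_R(x^s)-\mathcal P^*&\le C\varepsilon_k\big[1+\|x^*-x^0\|^2/R_x^2\big],\\
\mathcal D^*-\mathcal D(\bar y^s)&\le C\varepsilon_k\big[1+(\|x^0\|+M_{F^*})^2/R_x^2\big],
\end{aligned}$$

where $M_{F^*}\in[0,\infty]$ is the Lipschitz constant of $F^*$. Reaching $A_s\ge1/\varepsilon$ takes $O(1+Q(1/\varepsilon))$ oracle calls and $O(1+\sqrt{L/\varepsilon}+M/\varepsilon)$ proximal operations.

*Proof* See Appendix B.3.

**Remark 1 (Proximal output)** The non-ergodic iterates of [19] are outputs of a proximal operator of $h$, so they retain structure such as sparsity. Two more calls give this property here. In normalized variables, set $\rho:=A_s$, $\beta:=1/(L+\rho M^2)$, and

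$$y^\sharp:=\operatorname{prox}_{\rho H_R^*}\big(y^0+\rho g(x^s)\big),\qquad x^\sharp:=\operatorname{prox}_{\beta h}\big(x^s-\beta\nabla\varphi_{y^\sharp}(x^s)\big).$$

The function $H_\rho(v):=\max_y\{\langle v,y\rangle-H_R^*(y)-\frac1{2\rho}\|y-y^0\|^2\}$ is $\rho$-smooth, with gradient $y^\sharp$ at $g(x^s)$. Hence, on $\operatorname{dom}h$, the function $f+H_\rho\circ g$ lies below its linearization at $x^s$ plus $\frac1{2\beta}\|\cdot-x^s\|^2$. The step to $x^\sharp$ therefore does not increase $F+H_\rho\circ g$. Inequality (9) for all $y\in Y$ is equivalent to an upper bound on this function, so (9) also holds with $x^\sharp$ in place of $x^s$.

## 4 Our Second Algorithm: The Strongly Convex Case

**Assumption 3** The function $F$ is $\mu$-strongly convex with $\mu>0$.

### 4.1 The complete algorithm

Let $\kappa:=\max\{1,L_\varphi/\mu\}$. We restart Algorithm 1 with a shrinking primal scale.

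---

**Algorithm 2**

1. **Initialization:** Choose $(x^0,y^0)\in\operatorname{dom}h\times Y$ and set $\hat x^0:=x^0$.
2. **For** epochs $t=0,1,\dots$:
   - Set $\eta_t:=2^{-t}M_g^2R_y^2/(\mu\kappa)$ and $R_x:=4\sqrt{\eta_t/\mu}$.
   - Run Algorithm 1 from $(\hat x^t,y^0)$ until $A_s\ge1/\eta_t$. Call its output $(\hat x^{t+1},\hat y^{t+1})$.

---

### 4.2 Convergence rate analysis

**Theorem 2** Under Assumptions 1–3, the first epoch takes $O(\sqrt\kappa)$ calls. If $t\ge1$ epochs are complete after $k$ calls, then, with $\omega_k:=k^{-3}+\kappa k^{-4}$,

$$\frac\mu2\|\hat x^t-x^*\|^2\le\mathcal P_R(\hat x^t)-\mathcal D(\hat y^t)\le C\Big[\frac{M_g^2R_y^2}\mu\,\omega_k+\mu\|x^0-x^*\|^2\kappa^2\omega_k^2\Big].$$

These epochs use $O(M_gR_y/\sqrt{\mu\eta_t})$ proximal operations.

*Proof* See Appendix C.1.

The leading term $M_g^2R_y^2/(\mu k^3)$ involves neither $L_f$ nor $L_g$.

## 5 Application to Cone Constrained Convex Optimization

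Let $\mathcal K$ be a closed convex cone, and consider

$$\min_x\{F(x):g(x)\in-\mathcal K\}.\tag{CP}$$

This is (SP) with $H^*=\delta_{\mathcal K^*}$. The proximal operator of $H_R^*$ is the projection onto $\mathcal K^*$ followed by the projection onto the ball of radius $R_y$. Let

$$\mathcal E(x):=\max\{|F(x)-\mathcal P^*|,\ \operatorname{dist}(g(x),-\mathcal K)\}.$$

**Theorem 3** Suppose that Assumptions 1 and 2 hold for (CP) with $R_y\ge2\|y^*\|+1$. Then Algorithm 1 satisfies

$$\mathcal E(x^s)\le C\varepsilon_k\big[1+\|x^*-x^0\|^2/R_x^2\big].$$

Under Assumption 3, $\mathcal E(\hat x^t)$ obeys the upper bound of Theorem 2.

*Proof* See Appendix C.2.

## 6 Lower Complexity Bounds

A *deterministic method* knows $f$, $h$, $H$, and all constants. It makes $k$ adaptive calls to (1) at arbitrary points of $\mathbb R^p\times\mathbb R^m$ and returns a point $x^{\rm out}$. Its other computations are unrestricted.

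**Theorem 4** Fix $L_g,M_g,R_x,R_y>0$. Let $f=0$, let $h$ be the indicator of $\{\|x\|\le R_x\}$, and define $L,M$ by (4) with $L_f=0$. For every sufficiently large $k$, each statement below holds for suitable dimensions and a suitable $R_y$-Lipschitz convex $H$.

(a) For every deterministic method, there is a map $g$ satisfying Assumptions 1 and 2 such that

$$\mathcal P(x^{\rm out})-\mathcal P^*\ge c\,\frac{(LM^2)^{1/3}}{k^{4/3}}.$$

(b) If each $g_i$ must also be $(M_g/\sqrt m)$-Lipschitz on $\operatorname{dom}h$, the same holds with the right-hand side divided by $(\log k)^{2/3}$.

**Theorem 5** Fix $\mu,M_g,R_y>0$ and $k\ge1$. Let $p=m=2k+2$, $f=0$, $h=\frac\mu2\|\cdot\|^2$, and $H=R_y\|\cdot\|$. For every deterministic method, there is an affine $g$ with $\sum_iM_{g_i}^2\le M_g^2$ such that

$$\mathcal P(x^{\rm out})-\mathcal P^*\ge\frac{M_g^2R_y^2}{4\mu(k+1)^3}.$$

*Proof* See Appendix D for both theorems.

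Theorem 5 rescales the classical bidiagonal example [13, 15] and is included to certify Theorem 2. The new construction is that of Theorem 4.

## 7 A Brief Overview of Related Work

**Non-bilinear coupling.** Single-loop methods [3, 10, 19] have the rates $k^{-1}$ and $k^{-2}$. Zhang and Lan [18], Zoll and Grimmer [20], and Lezane, Langer, and Koolen [9] need only of order $\varepsilon^{-1/2}$ *full* Jacobians in the smooth convex case. A full Jacobian costs of order $m$ calls to (1), and the sliding schemes of [18, 20] use of order $1/\varepsilon$ Jacobian products. Xu's bounds [17] also grow with $m$. The $o(k^{-2})$ rate of He [4] counts augmented Lagrangian subproblems. A different separation between bilinear and nonlinear coupling, under operator-norm bounds, appears in [21].

**Learning the coupling.** The closest work is [6], continued in [7]. We take from [6] the principle that a step either makes progress or reduces the Frobenius error of a matrix model. Related bounds for quadratics appear in [11]. Jiang and Mokhtari [5] learn Jacobians inside an extragradient method and obtain the dimension-dependent rate $\min\{1/k,\sqrt d/k^{5/4}\}$ for monotone equations in $\mathbb R^d$. Our rank-one correction is the adjoint Broyden update [16].

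**Other ingredients.** Contraction and sliding come from [1] and [8]. Resisting oracles and smoothed maxima with offsets are standard in lower bounds [2, 13].

## 8 Conclusions

For the class studied in [19], the optimal deterministic exponents in the number of oracle calls are $4/3$ and $3$. In the convex case, a factor $(\log k)^{2/3}$ remains open under componentwise Lipschitz bounds. The lower bound uses very high dimension and a particular dual polytope. It does not address randomized methods or special dual domains.

## A Proof of Lemma 1

Apply (3) to $v^{i+1}$ with test point $w'$, and to $\tilde v^i$ with test point $v^{i+1}$. Add the results and use

$$\langle U(\tilde v^i)-U(v^i),\tilde v^i-v^{i+1}\rangle\le\tfrac\Gamma2\big(\|\tilde v^i-v^i\|^2+\|\tilde v^i-v^{i+1}\|^2\big).$$

This gives

$$r(\tilde v^i)-r(w')+\langle U(\tilde v^i),\tilde v^i-w'\rangle\le\tfrac\Gamma2\big(\|v^i-w'\|^2-\|v^{i+1}-w'\|^2\big).$$

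The left side is convex in $\tilde v^i$ because $U$ is affine and monotone. Averaging over $i$ proves the claim. ∎

## B Technical Proofs in Section 3

We use normalized variables throughout this appendix.

### B.1 Proof of Lemma 2

Let $E:=J-B$. At the start of a stage, $\|E\|_F\le M$. A rejection replaces $E$ by $(I-uu^\top/\|u\|^2)E$. This decreases $\|E\|_F^2$ by $\|E^\top u\|^2/\|u\|^2>1/(16\alpha_s^2)$. Hence there are at most $16\alpha_s^2M^2\le16n_s$ rejections, and $\|B\|_F\le\|J\|_F+\|E\|_F\le2M$. ∎

### B.2 Proof of Lemma 3: One-trial analysis

Write $E:=J-B$ and

$$d':=\tilde z-z^+,\qquad u_1:=\tilde y-y,\qquad u_2:=y^+-\tilde y,\qquad e:=\nabla\varphi_{\tilde y}(q)-\nabla\varphi_{\tilde y}(x).$$

Let $S:=\|d\|^2+\|u_1\|^2+\|d'\|^2+\|u_2\|^2$, and let $\mathcal R$ be the right side of (8). Then $\|w-w^+\|^2\le2S$ and $\langle w-\tilde w,\tilde w-w^+\rangle=\frac12\|w-w^+\|^2-\frac12S$. Adding (3) to (5), the latter tested at $w^+$, gives

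$$\alpha\big[r(\tilde w)-r(w')+\langle V,\tilde w-w'\rangle\big]\le\mathcal R-\tfrac38S+\alpha\langle V-T(\tilde w),\tilde w-w^+\rangle.\tag{10}$$

The primal component of $V-T(\tilde w)$ is $e+E^\top u_1$. The negative of its dual component is

$$\tilde G-G-Bd=Ed+[g(x+\theta d)-g(x)-\theta Jd]/\theta.$$

Therefore,

$$\langle V-T(\tilde w),\tilde w-w^+\rangle=\langle e,d'\rangle+\langle E^\top u_1,d'\rangle+\langle E^\top u_2,d\rangle+\frac{\Delta_{y^+}(x+\theta d,x)-\Delta_{\tilde y}(x+\theta d,x)}\theta.\tag{11}$$

Now abbreviate $\varphi:=\varphi_{\tilde y}$. Since $z-q=\frac{1-\theta}\theta(q-x)$, we have the identities

$$\begin{aligned}
\varphi(x)+\tfrac1\theta[\varphi(q)-\varphi(x)]&=\varphi(q)+\langle\nabla\varphi(q),z-q\rangle-\tfrac{1-\theta}\theta\Delta_{\tilde y}(x,q),\\
\tfrac1\theta[\varphi(x+\theta d)-\varphi(x)]&=\langle\nabla\varphi(q)-e,d\rangle+\tfrac1\theta\Delta_{\tilde y}(x+\theta d,x).
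\end{aligned}$$

Their sum is $\ell(\tilde y)$. Moreover, $\ell$ is affine with gradient $\tilde G$, and $\varphi(q)+\langle\nabla\varphi(q),x'-q\rangle\le\varphi(x')$. It follows that

$$\ell(y')-\varphi(x')\le\langle V,\tilde w-w'\rangle-\langle e,d\rangle-\tfrac{1-\theta}\theta\Delta_{\tilde y}(x,q)+\tfrac1\theta\Delta_{\tilde y}(x+\theta d,x).\tag{12}$$

The left side of (8) equals $\alpha[r(\tilde w)-r(w')+\ell(y')-\varphi(x')]$. By (10)–(12) and $d'-d=z-z^+$, it is at most $\mathcal R-\frac38S+\alpha(\mathcal T_1+\mathcal T_2+\mathcal T_3)$, where

$$\mathcal T_1:=\langle e,z-z^+\rangle-\tfrac{1-\theta}\theta\Delta_{\tilde y}(x,q),\qquad \mathcal T_2:=\tfrac1\theta\Delta_{y^+}(x+\theta d,x),\qquad \mathcal T_3:=\langle E^\top u_1,d'\rangle+\langle E^\top u_2,d\rangle.$$

If $z=x$, then $q=x$ and $\mathcal T_1=0$. If $\theta\le1/2$, then (2) gives

$$\mathcal T_1\le\langle e,z-z^+\rangle-\frac{\|e\|^2}{4\theta L}\le\theta L\|z-z^+\|^2\le2\theta LS.$$

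Also, (2) gives $\mathcal T_2\le\theta LS/2$, and (6) gives $\alpha\mathcal T_3\le S/8$. Since $\alpha\theta L\le1/10$, we obtain $\alpha(\mathcal T_1+\mathcal T_2+\mathcal T_3)\le\frac38S$, which proves (8). ∎

### B.3 Proof of Theorem 1

**Parameters.** In stage $0$ we have $n_0=\tau_0=\theta_0=1$, $z=x$, and $\alpha_0L\le1/10$. Its first trial is accepted because $\alpha_0M\le1/4$. For $s\ge1$, rule (7) gives

$$n_s\alpha_s\le\alpha_s+\alpha_s^3M^2\le\frac{A_s}3,\qquad \alpha_s\theta_sL\le\frac{2L(\alpha_s^2+\alpha_s^4M^2)}{A_s}\le\frac1{10}.$$

Thus $A_{s+1}\le\frac43A_s$ and $\theta_s=2\tau_s\le\frac12$. Lemma 3 therefore applies to every accepted trial.

**The gap estimate.** Each trial of stage $s$ satisfies

$$\varphi_{y'}\big((1-\tau_s)x^s+\tau_s\tilde z\big)\le(1-\tau_s)\varphi_{y'}(x^s)+\tau_s\ell(y'),\qquad y'\in Y.$$

For $s=0$ this is an identity. For $s\ge1$ it follows from convexity, since the point on the left is the midpoint of $q$ and $x^s+\theta_sd$. Average over the accepted trials, indexed by $i$, and use the convexity of $\varphi_{y'}$ and $h$:

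$$A_{s+1}\mathcal L(x^{s+1},y')\le A_s\mathcal L(x^s,y')+\alpha_s\sum_{i=1}^{n_s}\big[\ell_i(y')+h(\tilde z^i)-H^*(y')\big].$$

Insert (8) and sum over the stages. The distances telescope because the center changes only at accepted trials. The point $\bar y^s$ is the $\alpha$-weighted mean of all accepted $\tilde y$, so concavity of $\mathcal L(x',\cdot)$ gives (9).

**Counting.** The function $\alpha(\cdot)$ is nondecreasing and satisfies $\alpha(\frac43A)\le\frac43\alpha(A)$. Hence $n_j\le\frac43\int_{A_j}^{A_{j+1}}dA/\alpha(A)$ for $j\ge1$. Bounding $1/\alpha(A)$ by the sum of the four reciprocals in (7) gives

$$\sum_{j<s}n_j\le C\big[1+\log(A_s/A_1)+Q(A_s)\big]\le CQ(A_s).$$

The last step uses $A_s/A_1=10LA_s+4MA_s\ge1$. By Lemma 2, the first $s$ stages take $O(Q(A_s))$ calls. They take $O(\sum_{j<s}n_j(1+\alpha_jM))=O(Q(A_s)+MA_s)$ proximal operations.

If exactly $s$ stages are complete after $k$ calls, then $k\le CQ(A_{s+1})\le CQ(A_s)$. One of the three terms of $Q(A_s)$ is therefore at least $ck$, which gives $1/A_s\le C\varepsilon_k$.

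The first $s$ with $A_s\ge1/\varepsilon$ satisfies $s=1$ or $A_s\le4/(3\varepsilon)$. Since $Q(A)\le C(1+\sqrt{LA}+MA)$, both operation counts follow.

**The three criteria.** We have $\|y-y^0\|\le2R_y$ on $Y$, so the gap bound follows from (9). For the primal bound, take $x=x^*$ and use $\mathcal L(x^*,\bar y^s)\le\mathcal P^*$. For the dual bound, take $y=y^*$, and use $\mathcal L(x^s,y^*)\ge\mathcal D^*$ and $\|x\|\le M_{F^*}$ on $\operatorname{dom}F$. ∎

## C Technical Proofs in Sections 4 and 5

### C.1 Proof of Theorem 2

Let $\delta_0:=\frac\mu2\|x^0-x^*\|^2$, and let $\delta_t:=\mathcal P_R(\hat x^t)-\mathcal D(\hat y^t)$ for $t\ge1$. We have $\mathcal D\le\mathcal P^*$ and

$$\mathcal P_R(x)\ge\mathcal L(x,y^*)\ge\mathcal P^*+\tfrac\mu2\|x-x^*\|^2.$$

Hence $\frac\mu2\|\hat x^t-x^*\|^2\le\delta_t$. The minimizer $x'$ of $\mathcal L(\cdot,\hat y^{t+1})$ satisfies

$$\tfrac\mu2\|x'-x^*\|^2\le\mathcal L(x^*,\hat y^{t+1})-\mathcal D(\hat y^{t+1})\le\delta_{t+1}.$$

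Apply (9) in epoch $t$ with $x=x'$, and maximize over $y\in Y$:

$$\delta_{t+1}\le\tfrac\mu{32}\|x'-\hat x^t\|^2+2\eta_t\le\tfrac18(\delta_{t+1}+\delta_t)+2\eta_t.$$

Thus $\delta_{t+1}\le(\delta_t+16\eta_t)/7$, and induction gives $\delta_t\le4^{-t}\delta_0+7\eta_t$.

Put $\zeta_t:=M_gR_y/\sqrt{\mu\eta_t}=\sqrt{\kappa2^t}$. In epoch $t$ we have $L/\eta_t\le16\kappa$ and $M/\eta_t=4\zeta_t$. Since $1\le\sqrt\kappa\le\zeta_t$, Theorem 1 bounds the cost of this epoch by $O(\zeta_t^{2/3}+\kappa^{1/4}\zeta_t^{1/2})$ calls and $O(\zeta_t)$ proximal operations.

These bounds grow geometrically, so they also hold for epochs $0,\dots,t$ together. If exactly $t$ epochs are complete after $k$ calls, it follows that $\zeta_t^{-2}\le C\omega_k$. Substituting $\eta_t=M_g^2R_y^2\zeta_t^{-2}/\mu$ and $4^{-t}=\kappa^2\zeta_t^{-4}$ completes the proof. ∎

### C.2 Proof of Theorem 3

Let $v:=\operatorname{dist}(g(x),-\mathcal K)$. Moreau's decomposition gives $\mathcal P_R(x)=F(x)+R_yv$. The saddle-point inequality gives $F(x)-\mathcal P^*\ge-\|y^*\|v$. Therefore $\mathcal P_R(x)-\mathcal P^*$ is at least $(\|y^*\|+1)v$, and also at least $F(x)-\mathcal P^*$. Hence it is at least $\mathcal E(x)$, and Theorems 1 and 2 apply. ∎

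## D Technical Proofs in Section 6

### D.1 Chains with few active links

**Lemma 4** Let $n\ge1$ and $b\ge2$ be integers with $n^3\le b^2$. Put $K:=nb$, $\beta:=8n\sqrt K$, and $\Psi_0:=0$. There are two families $\Psi_1,\dots,\Psi_K:\mathbb R^K\to\mathbb R$, each with these properties:

(i) $\Psi_j$ is convex, $3$-smooth, and depends only on $\xi_1,\dots,\xi_j$.

(ii) $\Psi_j(\xi)=\Psi_{j-1}(\xi)$ whenever $j\ge2$ and $\xi_{j-1}=\xi_j=0$.

(iii) $\Psi_j(-8n\mathbf 1)\le-4n$ for $j\ge1$, and $\Psi_K(\xi)\ge-5n/2$ whenever $\xi_K=0$.

Moreover, for $\|\xi\|\le\beta$, the vectors $d_j:=\nabla\Psi_j(\xi)-\nabla\Psi_{j-1}(\xi)$ satisfy:

(iv-a) in the first family, $\sum_j\|d_j\|^2\le Cb$;

(iv-b) in the second family, $\|\sum_j\sigma_jd_j\|\le C\sqrt b\log K$ for all $\sigma\in[-1,1]^K$.

*Proof* Both families use $\psi(t):=t+\frac12(\sqrt{1+t^2}-1)$. It satisfies $\psi(0)=0$, $\frac12\le\psi'\le\frac32$, $0\le\psi''\le\frac12$, and

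$$t+\tfrac12\max\{0,|t|-1\}\le\psi(t)\le t+\tfrac12|t|.\tag{13}$$

Note also that $K\le b^2$.

**First family.** With $\vartheta:=1-1/b$, set

$$Z_j:=\frac1b\sum_{i<j}\vartheta^{i-1}e^{\psi(\xi_i)},\qquad\Psi_j:=\log\big(Z_j+\vartheta^{j-1}e^{\xi_j}\big).$$

This is a log-sum-exp of convex functions of distinct coordinates. Its Hessian lies between $0$ and $(\frac94+\frac12)I$, which gives (i). Property (ii) follows from $\vartheta+1/b=1$. The weights in $\Psi_j$ sum to one and $\vartheta^{K-1}\ge e^{-2n}$, which gives (iii).

For $j\ge2$, define

$$u_j:=\log\frac{Z_j}{\vartheta^{j-1}},\qquad \pi_j:=\frac{e^{\xi_j}}{e^{u_j}+e^{\xi_j}},\qquad X_j:=\frac{e^{\psi(\xi_j)-u_j}}b,\qquad\pi_j':=\frac{X_j}{1+X_j}.$$

Let $\mathbf e_j$ denote the coordinate vectors. Then $\|\nabla\log Z_j\|\le\frac32$ and

$$\nabla\Psi_j=(1-\pi_j)\nabla\log Z_j+\pi_j\mathbf e_j,\qquad\nabla\log Z_{j+1}=(1-\pi_j')\nabla\log Z_j+\pi_j'\psi'(\xi_j)\mathbf e_j.$$

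So $d_1,d_2$ have norm $O(1)$, and $\|d_j\|\le3(\pi_j+\pi_{j-1}+\pi'_{j-1})$ for $j\ge3$. It suffices to show that $\sum_j(\pi_j^2+\pi_j'^2)=O(b)$.

We have $u_{j+1}-u_j\ge\log(1+X_j)\ge\pi_j'$. Thus the $\pi_j'$ sum to at most $2$ over the indices whose $u_j$ lies in a given unit interval. Next, $\xi_j\ge u_j+\log\pi_j$ gives $\psi(\xi_j)\ge\psi(u_j)+2\log\pi_j$. By (13), $X_j\ge\pi_j^2e^{(|u_j|-1)/2}/b$. Since $\pi_j'\ge\frac12\min\{1,X_j\}$, we get

$$\pi_j^2\le2\pi_j'\big(1+2be^{-|u_j|/2}\big).$$

Summing over unit intervals shows that the indices with $|u_j|\le4b$ contribute $O(b)$. The remaining indices fall into three groups.

- At most $\beta^2/b^2=64n^3/b\le64b$ indices have $|\xi_j|>b$.
- If $|\xi_j|\le b$ and $u_j<-4b$, then $u_{j+1}\ge\psi(\xi_j)-\log b\ge-2b$. This happens at most once.
- If $|\xi_j|\le b$ and $u_j>4b$, then $\pi_j,\pi_j'\le e^{-2b}$. These indices contribute $O(1)$.

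This proves (iv-a).

**Second family.** Let $\rho(t):=\max_{0\le v\le1}(vt-v^2/2)$, so that $\rho'$ is the projection onto $[0,1]$. For $1\le i\le K+b$, set $a_i^j:=\psi(\xi_i)-i/b$ if $i<j$, and $a_i^j:=\xi_j-i/b$ if $i\ge j$. Define

$$\Psi_j(\xi):=\min_{t\in\mathbb R}\Big\{t+\frac1b\sum_{i=1}^{K+b}\rho(a_i^j-t)\Big\}=\max\Big\{\langle\pi,a^j\rangle-\frac b2\|\pi\|^2:\ 0\le\pi_i\le\frac1b,\ \sum_i\pi_i=1\Big\}.$$

The equality is Lagrange duality. A point $t$ is a minimizer exactly when the weights $\pi_i=\rho'(a_i^j-t)/b$ sum to one.

The minimized function is jointly convex in $(\xi,t)$. For fixed $t$ it is separable in $\xi$. Its second derivative is at most $3/b$ in each $\xi_i$ with $i<j$. It is at most $1$ in $\xi_j$, because at most $b$ of the numbers $\xi_j-i/b-t$ lie in $(0,1)$. Partial minimization preserves convexity and the quadratic upper bound. This gives (i) and

$$\nabla\Psi_j=\sum_{i<j}\psi'(\xi_i)\pi_i\mathbf e_i+\Big(\sum_{i\ge j}\pi_i\Big)\mathbf e_j.\tag{14}$$

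Under the hypothesis of (ii), $a^j=a^{j-1}$. For (iii), use $\Psi_j\le\max_ia_i^j$ for the upper bound, and uniform weights on $K,\dots,K+b-1$ for the lower bound.

For $j>b$, let $t_j$ be the largest solution of

$$\sum_{i<j}\rho'\big(\psi(\xi_i)-i/b-t\big)=b.$$

The sequence $t_j$ is nondecreasing. Put $u_j:=t_j+j/b$. Call $j$ *active* if $j\le b$ or $\xi_j>u_j$.

We claim that the number $N$ of active indices is $O(b\log K)$. Suppose that $b<j<j'$ and that $[j,j')$ contains $b$ active indices. Each such index $i$ has $\psi(\xi_i)-i/b\ge\psi(u_j)-j'/b$. Hence $u_{j'}\ge\psi(u_j)-1$. Also $u_{j'}\ge u_j+1$, because $j'-j\ge b$. By (13),

$$u_{j'}-u_j\ge\max\{1,(|u_j|-3)/2\}\ge(1+|u_j|)/6.$$

So $\operatorname{sign}(u)\log(1+|u|)$ increases by at least $1/7$ from $u_j$ to $u_{j'}$. All $u_j$ satisfy $|u_j|\le\frac32\beta+2n+1\le CK^{3/2}$, which proves the claim.

Let $p_j:=0$ for $j\le b$, and for $j>b$ let

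$$p_j:=\frac1b\sum_{i<j}\psi'(\xi_i)\,\rho'\big(\psi(\xi_i)-i/b-t_j\big)\,\mathbf e_i.$$

As a function of $j$, each coordinate of $p_j$ is first zero and then nonincreasing, with values in $[0,\frac3{2b}]$. Its total variation is at most $3/b$. Therefore

$$\Big\|\sum_j\sigma_j(p_j-p_{j-1})\Big\|\le3\sqrt K/b\le3.$$

Set $r_j:=\nabla\Psi_j-p_j$. If $j$ is inactive, all terms with $i\ge j$ have zero weight at $t_j$. Then $t_j$ is a minimizer and $r_j=0$. If $j$ is active, (14) and $\|\pi\|\le b^{-1/2}$ show that $r_j$ is a multiple of $\mathbf e_j$ of norm at most $1$, plus a vector of norm at most $3/\sqrt b$. Summation by parts, with $\sigma_{K+1}:=0$, gives

$$\Big\|\sum_j\sigma_j(r_j-r_{j-1})\Big\|=\Big\|\sum_j(\sigma_j-\sigma_{j+1})r_j\Big\|\le2\sqrt N+\frac{6N}{\sqrt b}\le C\sqrt b\log K.$$

This proves (iv-b). ∎

### D.2 Hiding a dual coordinate

**Lemma 5** For $K\ge1$ and $\eta\in(0,1]$, there is an integer $D$ with the following property. For any $a_1,\dots,a_D\in\mathbb R^K$, there are an index $\nu$ and a vector $\varrho\in\mathbb R^D$ such that

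$$a_\nu=\sum_i\varrho_ia_i,\qquad\|\varrho\|_\infty\le\eta,\qquad\|\varrho\|_1\le2.$$

*Proof* Give the span of the $a_i$ the norm whose unit ball is $\operatorname{conv}\{\pm a_i\}$. By the usual volume argument, this ball is covered by at most $(1+8/\eta)^K$ balls of radius $\eta/4$. If $D\ge\lceil2/\eta\rceil(1+8/\eta)^K$, one of them contains $a_i$ for $\lceil2/\eta\rceil$ indices. Let $\nu$ be one of these indices.

The difference between $a_\nu$ and the mean of these vectors has norm at most $\eta/2$. It therefore equals $\sum_i\varrho_i'a_i$ with $\|\varrho'\|_1\le\eta/2$. Adding the weights of the mean to $\varrho'$ gives $\varrho$. ∎

### D.3 Proof of Theorem 4

By scaling, assume $R_x=R_y=1$, so that $L_g=L$ and $M_g=M$. For (a), put $\varpi:=1$ and use the first family of Lemma 4. For (b), put $\varpi:=\log k$ and use the second. Choose

$$n:=\big\lceil(L\varpi\sqrt k/M)^{2/3}\big\rceil,\qquad b:=\lceil(k+1)/n\rceil.$$

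For large $k$, Lemma 4 applies and $k+1\le K\le2k$. Fix $\eta\in(0,1]$ so small that

$$2\eta K\max_{j,\ \|\xi\|\le\beta}|\Psi_j(\xi)|+3\eta K\beta^2\le\tfrac14.\tag{15}$$

**The function $H$.** Take $D$ from Lemma 5 and a complete $D$-ary tree with $K$ levels. Index the coordinates of $\mathbb R^m$ by the nodes, one extra index $\circ$, and enough unused indices to make $m$ a power of two.

Let $\mathcal F$ be the convex hull of the indicator vectors of root-to-leaf paths. Let $W$ be an orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$. Let $H$ be the support function of

$$Y:=\big\{W(\chi+\sqrt K\,\mathbf e_\circ)/\sqrt{2K}:\ \chi\in\mathcal F\big\}.$$

Then $1/\sqrt2\le\|y\|\le1$ on $Y$, so $H$ is $1$-Lipschitz. Set $p:=2K$.

**The map $g$.** The adversary will choose orthonormal $v_1,\dots,v_K\in\mathbb R^p$, a root-to-leaf path $\nu_1,\dots,\nu_K$, and vectors

$$\lambda_1=\mathbf e_{\nu_1},\qquad\lambda_j=\mathbf e_{\nu_j}-\varrho^j\quad(j\ge2).$$

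Here $\varrho^j$ is supported on the children of $\nu_{j-1}$, with $\|\varrho^j\|_\infty\le\eta$ and $\|\varrho^j\|_1\le2$. With $\xi(x):=\beta(\langle v_j,x\rangle)_{j\le K}$, define

$$g(x):=\gamma\sqrt{2K}\,W\Big[\sum_{j=1}^K(\Psi_j-\Psi_{j-1})(\xi(x))\,\lambda_j+3\eta K\beta^2\|x\|^2\lambda_1\Big],\tag{16}$$

where, for a sufficiently small absolute constant $c_0>0$,

$$\gamma:=c_0\min\Big\{\frac L{n^2K},\ \frac M{nK\sqrt b\,\varpi}\Big\}.$$

**The assumptions hold.** Let $y\in Y$ correspond to $\chi\in\mathcal F$. Put $\pi_j:=\chi_{\nu_j}-\chi_{\nu_{j+1}}$ for $j<K$, and $\pi_K:=\chi_{\nu_K}$. Then $\pi$ is a probability vector. Since $|\langle\varrho^j,\chi\rangle|\le\eta$, summation by parts gives

$$\langle y,g(x)\rangle=\gamma\sum_j\pi_j\Psi_j(\xi(x))+\gamma\Big[\sum_j\epsilon_j\Psi_j(\xi(x))+3\eta K\beta^2\|x\|^2\Big],\qquad|\epsilon_j|\le2\eta.\tag{17}$$

The sum inside the bracket has a $6\eta K\beta^2$-Lipschitz gradient. Hence the bracket is convex. By (15), it is also $1$-smooth, and has absolute value at most $1/4$ on the unit ball. So $\langle y,g\rangle$ is convex and $4\gamma\beta^2$-smooth on $\mathbb R^p$. For small $c_0$, we have $4\gamma\beta^2\le L/\sqrt2\le L\|y\|$.

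Now let $\|x\|\le1$. The $\lambda_j$ have disjoint supports and $\|\lambda_j\|_1\le3$. In case (a), property (iv-a) gives

$$\|g'(x)\|_F\le C\gamma\sqrt K\,\beta\sqrt b\le M.$$

In case (b), all entries of $W\lambda_j$ have absolute value at most $3/\sqrt m$. Property (iv-b) gives, for every $i$,

$$\|\nabla g_i(x)\|\le C\gamma\sqrt K\,\beta\sqrt b\,\log K/\sqrt m\le M/\sqrt m.$$

A saddle point exists by compactness and convexity-concavity.

**The resisting oracle.** Pad the method so that it makes exactly $K-1$ calls, and write $x^K$ for its output. When query $(x^i,y^i)$ arrives, the adversary proceeds as follows.

- It chooses a unit vector $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to $x^1,\dots,x^i$.
- To each child of $\nu_i$, it attaches the vector of that child's coordinates in $W^\top y^1,\dots,W^\top y^i$. Lemma 5 gives $\nu_{i+1}$ and $\varrho^{i+1}$ such that $W\lambda_{i+1}$ is orthogonal to $y^1,\dots,y^i$.
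- It answers using (16), with the sum truncated at $j=i$. By (i), this involves only objects already chosen.

Finally, it chooses $v_K$ orthogonal to the earlier $v_j$ and to $x^1,\dots,x^K$.

These answers agree with the final map $g$. Indeed, let $j>i$. Then $\xi_{j-1}(x^i)=\xi_j(x^i)=0$, so term $j$ contributes nothing to $g(x^i)$, by (ii). It contributes nothing to $g'(x^i)^\top y^i$ because $\langle W\lambda_j,y^i\rangle=0$.

**The error.** The unit vector $x^\circ:=-K^{-1/2}\sum_jv_j$ has $\xi(x^\circ)=-8n\mathbf 1$. By (17) and (iii), $\mathcal P^*\le\gamma(-4n+\frac14)$.

If $\|x^K\|>1$, the error is infinite. Otherwise, take $\chi$ to be the indicator of the hidden path, so that $\pi_K=1$. Since $\xi_K(x^K)=0$, we get $\mathcal P(x^K)\ge\gamma(-\frac52n-\frac14)$. Using $b=K/n$ and the choice of $n$,

$$\mathcal P(x^K)-\mathcal P^*\ge\gamma n=c_0\min\Big\{\frac L{nK},\ \frac{M\sqrt n}{K^{3/2}\varpi}\Big\}\ge c\,\frac{(LM^2)^{1/3}}{k^{4/3}\varpi^{2/3}}.\qquad∎$$

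### D.4 Proof of Theorem 5

Let $K:=k+1$, $\delta:=M_g/\sqrt{2K}$, and $a:=R_y\delta/(\mu K^{3/2})$. For orthonormal systems $(u_j)$ and $(v_j)$, put

$$g(x):=\delta\sum_{j=1}^K(\xi_{j-1}-\xi_j)u_j,\qquad\xi_0:=a,\qquad\xi_j:=\langle v_j,x\rangle.$$

Then $\sum_iM_{g_i}^2=\|g'\|_F^2=(2K-1)\delta^2\le M_g^2$.

At query $i$, choose $v_i$ orthogonal to all primal queries so far and to the earlier $v_j$. Choose $u_i$ in the same way on the dual side. The answer then depends only on vectors already chosen. Treat the output as the last primal query.

At the output, $\xi_K=0$, so Cauchy–Schwarz gives $\|g(x^{\rm out})\|\ge\delta a/\sqrt K$. On the other hand, $g(a\sum_jv_j)=0$. Therefore

$$\mathcal P(x^{\rm out})-\mathcal P^*\ge\frac{R_y\delta a}{\sqrt K}-\frac{\mu Ka^2}2=\frac{M_g^2R_y^2}{4\mu K^3}.\qquad∎$$
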